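# Set-valued Data Estimation with Local Privacy: A Short Proof of the Tight Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of $n$ users holds $m$ items from a domain of size $d$, and a server estimates the item frequencies under $\epsilon$-local differential privacy. Wang, Qian, Du, Yang, Huang and Xu showed that, for $m\le d/2$ and $\epsilon\le1$, every interactive mechanism has worst-case mean squared error $\Omega(\min\{\frac{m^2}{d},\frac{md}{n\epsilon^2}\})$. They also showed that their wheel mechanism has error $O(\frac{md}{n\epsilon^2})$. We give a short proof of the lower bound by bringing the fingerprinting argument of centralized privacy to the local model. It consists of one polynomial integral, Bayes' rule and two uses of the Cauchy–Schwarz inequality. It needs no testing reduction, divergence or Fisher information, and it quotes no lemma. The proof covers every $m\le d/2$, gives an explicit constant, and extends to fully interactive protocols.

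## 1. INTRODUCTION

A shopping basket or a browsing history is a small subset of a large catalogue. A service provider wants to know how often each item occurs, while users want their own sets to stay hidden. Under local differential privacy (LDP), every user randomizes their set before sending it. The main theorem of Wang et al. [13, Theorem 1] states how much accuracy this must cost. We give a simpler proof of that theorem.

### 1.1 Existing Approaches

Table 1 lists the main routes to lower bounds of this kind.

**Table 1: Ingredients of lower bound proofs under interactive $\epsilon$-LDP.**

| approach | risk is bounded through | users are combined through | prior |
|---|---|---|---|
| private Assouad [5, 12, 13] | Assouad's lemma and Pinsker's inequality | chain rule for KL divergence | hypercube, scale tuned to $n,\epsilon$ |
| information contraction [1] | an Assouad-type lemma | cut-and-paste inequality for Hellinger distance | hypercube, scale tuned to $n,\epsilon$ |
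| Fisher information [2] | multivariate van Trees inequality | chain rule for Fisher information | smooth, vanishing on the boundary |
| this work | one polynomial integral | orthogonality | uniform |

Specifically, the proof in [13] quotes the private Assouad lemma of Duchi, Jordan and Wainwright [5]. It then bounds a supremum over all bounded functions on the data universe and optimizes a perturbation size. It is written for the case where $d/m$ is an even integer. The same scheme is applied to sparse ternary vectors in [12]. Duchi and Rogers [6] and Acharya et al. [1] give general frameworks that rest on tools from communication complexity.

The shortest earlier route known to us is that of Barnes, Chen and Özgür [2], whose approach remains in current use (e.g., in [9]). They obtain the analogous rate for items that occur independently, so that the set size is random, and their method can be adapted to a fixed size. They express the Fisher information of a message through the score, bound it using privacy, and add over users by a chain rule. They then apply the van Trees inequality [7], with a suitable prior, on a region where the score has bounded variance.

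### 1.2 Our Contributions

These proofs carry two kinds of overhead:

I. **An intermediate quantity**: they introduce a measure of information, which needs one theorem to add it over users and another to convert it into risk.

II. **A designed prior**: it must be scaled to $n$ and $\epsilon$, or be smooth enough to have finite Fisher information.

We avoid both by working directly with the correlation between the estimation error and the users' sampling noise. Our contributions are as follows:

- We prove Theorem 1 of [13] from the definitions, with constant $1/168$ and no divisibility assumption.
- We show that the same proof covers fully interactive protocols and large privacy budgets, and gives a stronger bound for small $n$.

The individual ingredients are known. The correlation argument is the fingerprinting method of Bun, Ullman and Vadhan [4]. Step 2 of our proof is the fingerprinting lemma for a uniform prior ([3, Lemma 3.6], [11, Lemma 10]; see [8] for a squared-error form). Deriving it from a conjugate prior follows the intuition given in [11] and the approach of Narayanan [10]. In Step 3, the bound for one user is essentially the calculation in [2, Proposition 2], and the conditional independence is the rectangle property of communication protocols. Pairing the items is standard [5, 13].

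What we contribute is their combination in the local model, which we have not seen elsewhere. It can be read as a weighted van Trees argument in the sense of [7], since our noise vector is the score multiplied coordinatewise by $1-u_i^2$. That weight makes the score bounded and removes the boundary terms, so none of the general theory is needed.

Section 2 fixes the model and Section 3 proves the lower bound. Section 4 recalls the matching mechanism and is not used in Section 3. Section 5 concludes.

## 2. PRELIMINARIES

Table 2 collects the notation. All norms are Euclidean.

**Table 2: List of notations.**

| Notation | Description |
|---|---|
| $d,\ m,\ n$ | Domain size, set size, number of users |
| $x=(x^1,\dots,x^n)$ | The users' data |
| $z=(z^1,\dots,z^n)$ | The users' messages |
| $\theta,\ \hat\theta$ | Item frequencies and their estimate |
| $\epsilon,\ \eta$ | The privacy budget, and $\eta=e^\epsilon-1$ |

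### 2.1 Set-valued Data

Let $\mathcal X^m$ be the family of $m$-element subsets of $\{1,\dots,d\}$, where $m\ge1$. The data $x^1,\dots,x^n$ are independent draws from a distribution $P$ on $\mathcal X^m$. The frequency of item $i$ is $\theta_i(P)=\mathbb P[i\in x^1]$.

### 2.2 Local Differential Privacy ($\epsilon$-LDP)

**Definition 1** (Interactive $\epsilon$-LDP [5]). *User $j$ draws $z^j$ from a kernel $K^j(\cdot\mid x^j,z^{<j})$, where $z^{<j}$ denotes the earlier messages. The mechanism is $\epsilon$-LDP if*

$$K^j(A\mid s,z^{<j})\le e^\epsilon K^j(A\mid s',z^{<j})$$

*for all $j$, all events $A$, all histories $z^{<j}$ and all $s,s'\in\mathcal X^m$.*

Non-interactive mechanisms are those that ignore $z^{<j}$. Public coins and the estimator's coins may be counted as part of the messages.

We use only one consequence of the definition. Given $x$, the likelihood of $z$ has the form

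$$\prod_{j=1}^n q_j(z,x^j),\qquad\text{where}\quad 0<q_j(z,s)\le e^\epsilon q_j(z,s')\ \text{ for all }s,s'. \tag{1}$$

For discrete messages, take $q_j(z,s)=K^j(z^j\mid s,z^{<j})$ and discard the transcripts that never occur. For general messages, fix $s_0\in\mathcal X^m$. Let $q_j(\cdot,s)$ be the density of the law of $(z^1,\dots,z^j)$ under the data $(s_0,\dots,s_0,s)$ with respect to its law under $(s_0,\dots,s_0)$. By induction on the number of users, (1) then holds almost everywhere, as a density with respect to the law of $z$ when everyone holds $s_0$.

## 3. TIGHT MINIMAX LOWER BOUNDS

The idea is that an accurate estimator must follow the sample, so its error is correlated with the sampling noise. Privacy leaves little of that noise visible in the messages. The correlation can therefore be large only if the error is large.

### 3.1 Local private minimax risks

The minimax risk is

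$$\mathcal M_n=\inf_{\mathbf K,\,\hat\theta}\ \sup_P\ \mathbb E\|\hat\theta(z)-\theta(P)\|^2 ,$$

where $\mathbf K$ ranges over interactive $\epsilon$-LDP mechanisms and $\hat\theta$ over all estimators.

### 3.2 Lower bounds for $\epsilon$-LDP set-valued data

**Theorem 1.** *For every $\epsilon\ge0$ and every integer $k$ with $m\le k\le d/2$,*

$$\mathcal M_n\ \ge\ \frac{m^2k}{12k^2+18\,nm\,\eta^2}. \tag{2}$$

*In particular, for all $m\le d/2$ and $\epsilon\in[0,1]$,*

$$\mathcal M_n\ \ge\ \frac1{168}\min\Big\{\frac{m^2}{d},\ \frac{md}{n\epsilon^2}\Big\}. \tag{3}$$

*Proof.* Fix a mechanism and an estimator with finite worst-case risk, and put $\rho=m/k$. There are four steps.

**1. Choose a random instance.** Identify a vector $s\in\{-1,0,1\}^k$ having $m$ nonzero entries with the set $\{i:s_i=1\}\cup\{k+i:s_i=-1\}$. For $u\in[-1,1]^k$, define $P_u$ by choosing $m$ of the $k$ coordinates uniformly at random and filling each chosen coordinate $i$ with an independent sign of mean $u_i$. Draw $u$ uniformly from $[-1,1]^k$, and then draw the data from $P_u$.

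Since $\theta_i-\theta_{k+i}=\rho u_i$, set $\hat u_i=(\hat\theta_i-\hat\theta_{k+i})/\rho$ and $R=\mathbb E\|\hat u-u\|^2$. The inequality $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$ gives

$$\sup_P\mathbb E\|\hat\theta-\theta(P)\|^2\ \ge\ \rho^2R/2. \tag{4}$$

Define the noise $y(s)$ of a record by $y_i(s)=s_i-|s_i|u_i$, and let $w=\sum_j y(x^j)$. Given $u$ and the chosen coordinates, the entries of $y(s)$ are independent and centered. Hence, for every $v\in\mathbb R^k$,

$$\mathbb E_{s\sim P_u}\,y(s)=0,\qquad \mathbb E_{s\sim P_u}\langle v,y(s)\rangle^2=\rho\sum_i v_i^2(1-u_i^2)\le\rho\|v\|^2. \tag{5}$$

**2. Show that accuracy forces correlation.** Suppose that coordinate $i$ equals $+1$ for $a$ users and $-1$ for $b$ users, so that $w_i=a-b-(a+b)u_i$. Given $x$, the density of $u_i$ is proportional to $(1+t)^a(1-t)^b$, and

$$\int_{-1}^1\big(a-b-(a+b+2)t\big)(1+t)^a(1-t)^b\,dt=\Big[(1+t)^{a+1}(1-t)^{b+1}\Big]_{-1}^{1}=0 .$$

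Thus $\mathbb E[w-2u\mid x]=0$, which is Laplace's rule of succession. Given $x$, the estimate $\hat u$ is independent of $u$, so $\mathbb E\langle\hat u,w-2u\rangle=0$. Also $\mathbb E\langle u,w\rangle=0$ by (5). Therefore

$$\mathbb E\langle\hat u-u,\,w\rangle=2\,\mathbb E\langle\hat u,u\rangle\ \ge\ \mathbb E\|u\|^2-R=\frac k3-R. \tag{6}$$

**3. Show that privacy hides the noise.** Condition on $(u,z)$. By (1) and Bayes' rule, the records are still independent, and $x^j$ equals $s$ with probability $r_j(s)P_u(s)$, where

$$r_j(s)=\frac{q_j(z,s)}{\mathbb E_{s'\sim P_u}\,q_j(z,s')}\in[e^{-\epsilon},e^\epsilon].$$

In particular $|r_j-1|\le\eta$. Let $\mu^j=\mathbb E[y(x^j)\mid u,z]$. Both parts of (5) and Cauchy–Schwarz give

$$\|\mu^j\|^2=\mathbb E_{s\sim P_u}\big[(r_j(s)-1)\,\langle\mu^j,y(s)\rangle\big]\le\eta\sqrt\rho\,\|\mu^j\|,$$

so $\|\mu^j\|^2\le\rho\eta^2$. For $j\ne l$ we have $\mathbb E\langle\mu^j,\mu^l\rangle=\mathbb E\langle y(x^j),y(x^l)\rangle=0$. The first equality uses independence given $(u,z)$, and the second uses independence given $u$ together with (5). Hence

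$$\mathbb E\Big\|\sum_j\mu^j\Big\|^2\le B:=n\rho\eta^2. \tag{7}$$

**4. Compare the two bounds.** The error $\hat u-u$ is a function of $(u,z)$, so in (6) we may replace $w$ by $\mathbb E[w\mid u,z]=\sum_j\mu^j$. By Cauchy–Schwarz, (7) and the AM–GM inequality,

$$\frac k3-R\ \le\ \sqrt{RB}\ \le\ \frac k6+\frac{3RB}{2k}.$$

Thus $R\ge k^2/(6k+9B)$, and (4) yields (2).

For (3), take $k=\lfloor d/2\rfloor\ge d/3$ and use $\eta^2\le3\epsilon^2$ on $[0,1]$. Then (2) gives $1/\mathcal M_n\le 6\,\frac{d}{m^2}+162\,\frac{n\epsilon^2}{md}$. □

Inequality (3) is Theorem 1 of [13]. The same proof gives three extensions.

*Full interaction.* Suppose that users may write repeatedly on a public blackboard, each with total budget $\epsilon$, as in [2, 6]. Grouping the factors of the likelihood by speaker gives (1), so Theorem 1 holds unchanged.

*Few users.* Let $\epsilon\le1$ and $\tau=\epsilon\sqrt{nm}$, so that (2) is at least $m^2k/(12k^2+54\tau^2)$. Take $k=m$ if $\tau\le m$, take $k=\lfloor d/2\rfloor$ if $\tau>\lfloor d/2\rfloor$, and take $k=\lceil\tau\rceil$ otherwise. This strengthens (3) to

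$$\mathcal M_n=\Omega\Big(\min\Big\{m,\ \frac{m^{3/2}}{\epsilon\sqrt n},\ \frac{md}{n\epsilon^2}\Big\}\Big).$$

*Large budgets.* Step 3 needs only a bound on the variance of $r_j$ under $P_u$. Since $r_j$ has mean $1$, averaging $(e^\epsilon-r_j)(r_j-e^{-\epsilon})\ge0$ shows that this variance is at most $e^{-\epsilon}\eta^2$. So (2) also holds with $e^{-\epsilon}\eta^2$ in place of $\eta^2$.

## 4. A MATCHING MECHANISM FOR SET-VALUED DATA

To make tightness self-contained, we recall the wheel mechanism for $\epsilon>0$. Both the mechanism and its analysis are due to [13, Section 5]. We only make the constants explicit.

### 4.1 User-side randomization

Put $p=1/(2m-1+me^\epsilon)$ and $N=1+mp\eta$. Then $mp\le1/(1+e^\epsilon)\le1/2$ and $1\le N\le2$.

Each user independently assigns to every item $i$ an arc $C_i$ of length $p$ on a circle of length $1$. The positions of the arcs are independent and uniform, which is the perfect-hash model of [13]. Let $C$ be the union of the arcs of the user's own items, and let $\ell\le mp$ be its length. The user draws a point $\xi$ with density

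$$\frac{e^\epsilon}{N}\ \text{ on } C,\qquad \frac{N-\ell e^\epsilon}{(1-\ell)N}\ \text{ off } C,$$

and reports $\xi$ together with the hash that specifies the arcs.

**Theorem 2** ([13, Theorem 5]). *The wheel mechanism is $\epsilon$-LDP.*

*Proof.* The arcs do not depend on the data. Since $1+\ell\eta\le N\le e^\epsilon$, the density of $\xi$ always lies in $[1/N,\,e^\epsilon/N]$. □

### 4.2 Server-side distribution estimation

Let $I_i^j$ be the indicator that user $j$'s point lies in that user's arc $C_i$. If $i\in x^j$, its mean is $pe^\epsilon/N$. Otherwise $C_i$ is independent of the point, and the mean is $p$. The difference is

$$\Delta=\frac{p\eta(1-mp)}{N}\ge\frac{p\eta}{4},$$

and $\hat\theta_i=\frac1{n\Delta}\sum_j(I_i^j-p)$ is an unbiased estimate of $\theta_i$.

### 4.3 Optimal utility guarantees

**Theorem 3** ([13, Theorem 6]). *For every $P$,*

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{48\,me^\epsilon(d+me^\epsilon)}{n\eta^2},$$

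*which is $O(\frac{md}{n\epsilon^2})$ for $\epsilon=O(1)$. The same bound holds for any fixed data set, with $\theta$ its empirical frequencies.*

*Proof.* The variance of an indicator is at most its mean, so $\sum_i\mathrm{Var}(I_i^j)\le p(d+me^\epsilon)$ in either setting. The users are independent, so the error is at most $p(d+me^\epsilon)/(n\Delta^2)$. Now use $\Delta\ge p\eta/4$ and $1/p\le3me^\epsilon$. □

For $m\le d/2$ and $0<\epsilon\le1$, Theorems 1–3 give $\mathcal M_n=\Theta(\frac{md}{n\epsilon^2})$ whenever $n\epsilon^2\ge d^2/m$.

## 5. CONCLUSION

The lower bound for locally private set-valued data reduces to the single inequality $k/3-R\le\sqrt{RB}$. Its left side comes from the rule of succession, and its right side from the independence of the users given the transcript and the parameter. This proves the theorem of [13] for all $m\le d/2$, with one uniform prior serving every $n$ and $\epsilon$.

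## 6. REFERENCES

[1] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *arXiv:2010.06562*, 2020.

[2] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *arXiv:2005.10783*, 2020.

[3] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *arXiv:1604.04618*, 2016.

[4] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *arXiv:1311.3158*, 2013.

[5] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521):182–201, 2018.

[6] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *Conference on Learning Theory*, 2019.

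[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2):59–79, 1995.

[8] G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In *Conference on Learning Theory*, 2019.

[9] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. *arXiv:2611.01289*, 2026.

[10] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. *arXiv:2310.06289*, 2023.

[11] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *arXiv:1704.03024*, 2017.

[12] S. Wang, J. Li, Y. Li, J. Li, W. Yang, and H. Yan. Differentially private numerical vector analyses in the local and shuffle model. *arXiv:2304.04410*, 2023.

[13] S. Wang, Y. Qian, J. Du, W. Yang, L. Huang, and H. Xu. Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms. *PVLDB*, 13(8):1234–1247, 2020.
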